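# How Many Posteriors Does Inverse Filtering Need? Worst-Case Bounds for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Inverse filtering asks for the parameters and observations behind an exactly observed sequence of posteriors from a hidden Markov model filter. We bound the number of posteriors needed for the answer to be unique. Our models have $X$ states, $Y\ge2$ symbols, positive transition and observation matrices of full column rank, and observation probabilities at least $\beta$. One sample path identifies such a model if and only if the reachable posteriors span $\mathbb R^X$, and then polynomially many posteriors suffice with high probability. For $X\ge100$, $Y\le X/2$ and $\beta\le1/(2Y)$, we construct an identifiable model that needs $\Omega(X^2/\beta)$ posteriors from every prior, even if the observations are disclosed. Conversely, under the spanning condition, $O(X^2\log X/\beta)$ posteriors suffice without the observations, for almost every prior and in steady state. The logarithm disappears if the observations are known and the rows of the transition matrix agree up to a constant factor. If the transition matrix may have rank $X-1$, an exponential lower bound holds.

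**Index Terms**—inverse filtering, hidden Markov models, sample complexity, persistence of excitation, random matrix products

## I. Introduction

A hidden Markov model (HMM) consists of a Markov chain $x_k$ on $\{1,\dots,X\}$, with transition matrix $P$ and prior $\pi_0$, and a sensor that reports $y_k\in\{1,\dots,Y\}$ with probability $[B]_{x_ky_k}$. With $b_y$ denoting column $y$ of $B$, the posterior of the state obeys

$$\pi_k=T(\pi_{k-1},y_k)=\frac{M_{y_k}\pi_{k-1}}{\mathbf 1^TM_{y_k}\pi_{k-1}},\qquad M_y=D_yP^T,\quad D_y=\operatorname{diag}(b_y).\tag{1}$$

Mattila, Rojas, Krishnamurthy and Wahlberg [1] posed the problem of recovering $P$, $B$ and $y_1,\dots,y_N$ from $\pi_0,\dots,\pi_N$. They proved that the parameters are determined once we know, for each symbol, the updates of $X+1$ posteriors in general position [1, Theorem 2]. That theorem takes the symbols as given. It also leaves open whether a sample path ever supplies such posteriors.

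For known observations and $B\ge\beta$, Remark 3 of [1] estimates without proof that about $\beta^{-1}YX^2$ samples suffice. The estimate is presented as pessimistic, and the simulations in [1] need far fewer. This leads to our question:

> *In the worst case, how long must a filter be observed before its output has only one explanation?*

### A. Main Results and Outline

The posteriors are observed exactly. Except in the last item, we make the positivity and rank assumptions of [1].

- A sample path identifies the model if and only if the reachable posteriors span $\mathbb R^X$. In that case $O(\beta^{-1}X^6\log X)$ posteriors suffice with high probability, whatever the prior (Theorem 1).
- The factor $\beta^{-1}X^2$ in the estimate of [1] cannot be improved. For $X\ge100$, $Y\le X/2$ and $\beta\le1/(2Y)$, some identifiable model needs that many posteriors from every prior, even with known observations (Theorem 2).
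- Under the spanning condition, $O(\beta^{-1}X^2\log X)$ posteriors suffice for almost every prior and in steady state. This bound allows unknown observations and does not depend on $Y$ or $P$. With known observations and comparable rows in $P$, it improves to $O(\beta^{-1}X^2)$, which matches the lower bound (Theorem 4).
- If $P$ may have rank $X-1$, the spanning condition no longer gives a polynomial bound (Theorem 3).

The upper bounds concern uniqueness, and we make no claim about computation time.

Section II formulates the problem. Sections III and IV give the lower and upper bounds, and Section V applies them to counter-adversarial systems. Proofs are in the appendices.

### B. Related Work

Inverse filtering for HMMs was introduced in [2] for known $P$, and its counter-adversarial use was developed in [3]. The closest work is [1]. We know of no earlier proof of its sample estimate and no earlier quadratic lower bound. For switched linear systems, [4] gives excitation conditions on the data. Our concern is how long a filter takes to excite itself.

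That question is a linear-algebraic version of a cover-time problem. Random walks explore undirected graphs [5], Eulerian digraphs [6] and regular dynamic graphs [7] in polynomial time. For linear groups, escape lemmas provide a short word that leaves a given variety [8], [9], and [9] also proves anti-concentration bounds for random walks. We need a bound that is nearly quadratic in the dimension, for arbitrary invertible maps and time-varying step probabilities. Lemma 2 provides one, and we have not seen it elsewhere.

Several ideas in the proofs are borrowed. Lemma 2 transfers the methods of Lovász and Simonovits [10] and Morris and Peres [11] from sets to subspaces. Its use of symmetric minimizers of a submodular function is in the spirit of Hamidoune [12]. The weights in Lemma 5 follow the weighted majority method [13]. The maximal-mass argument in Lemma 1 goes back to Furstenberg [14]. Appendix F adapts the counting of boundary points of a random walk's range, as in [15].

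## II. Preliminaries and Problem Formulation

### A. Notation and Assumptions

The all-ones vector is $\mathbf 1$, the $i$th basis vector is $e_i$, and $\mathrm I\{\cdot\}$ is an indicator. The letter $C$ denotes an absolute constant. Throughout, $Y\ge2$. We write

$$\kappa(P)=\max_{i,i',j}\,[P]_{ij}/[P]_{i'j}.$$

**Assumption 1 (Positivity).** Elementwise, $P>0$ and $B\ge\beta>0$.

**Assumption 2 (Rank).** $P$ is invertible and $B$ has full column rank.

### B. The Identification Time

An *explanation* of $\pi_0,\dots,\pi_N$ consists of positive row-stochastic matrices $\tilde P,\tilde B$, of the same sizes as $P,B$, and symbols $\tilde y_1,\dots,\tilde y_N$ that produce these posteriors through (1).

The *identification time* $\tau$ is the first $N$ at which every explanation equals $(P,B,y_1,\dots,y_N)$ up to a relabeling of the alphabet. The *oracle time* $\tau_o$ is defined in the same way, but only explanations with $\tilde y_k=y_k$ for all $k$ are considered. Thus $\tau_o\le\tau$.

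**Problem 1 (Sample Complexity).** Decide when $\tau$ is finite, and bound it in terms of $X$, $Y$ and $\beta$.

### C. Identifiability from a Sample Path

Let $\mathcal O$ consist of $\pi_0$ and all posteriors obtainable from it by finite observation sequences. We call the model *reachable from $\pi_0$* if $\mathcal O$ spans $\mathbb R^X$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. If the model is not reachable from $\pi_0$, then $\tau_o=\tau=\infty$ on every sample path. If it is reachable, then for $0<\eta<1$,*

$$\Pr\left[\tau>C\beta^{-1}X^6\log(X/\eta)\right]\le\eta.$$

The first assertion is immediate. If $f\ne0$ is orthogonal to all observed posteriors, then for small $\theta\neq0$,

$$\tilde P^T=P^T+\theta(e_1-e_2)f^T\tag{2}$$

gives a second explanation. The content of the theorem is that this is the only obstruction. In particular, hiding the observations causes no permanent ambiguity.

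*Remark 1.* Under Assumptions 1 and 2, the model is reachable from every prior if the rows of $B$ are distinct. See the first paragraph of Appendix A.

## III. Lower Bounds from Twin States

We construct pairs of states that the sensor cannot tell apart. The differences between their posterior probabilities explore new directions only slowly.

### A. A Family of Models

Let $X\ge100$, $2\le Y\le X/2$, $0<\beta\le1/(2Y)$ and $m=\lfloor X/4\rfloor$. For $i\le m$, states $i$ and $m+i$ are *twins*. The other $X-2m\ge Y$ states are *single*.

Put $\bar b_Y=2\beta$ and $\bar b_y=(1-2\beta)/(Y-1)$ for $y<Y$. Choose $0<\lambda_1<\dots<\lambda_m$ with $\lambda_i\lambda_{m+1-i}=1$. Both twins of pair $i$ receive the sensor row

$$\nu_i\,(\bar b_1,\dots,\bar b_{Y-1},\lambda_i^2\bar b_Y),$$

where $\nu_i$ normalizes the sum to one. The single states receive rows that span $\mathbb R^Y$ and differ from each other and from the twin rows. We choose all rows within $\beta/X^2$ of $\bar b$ in each entry. Then $B\ge\beta$, and $B$ has full column rank.

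Define

$$J=[\,I_m\ \ {-I_m}\ \ 0\,],\quad \Pi=I-\tfrac12J^TJ,\quad P_0=\frac{\mathbf 1\mathbf 1^T+I}{X+1},\quad\Lambda=\operatorname{diag}(\lambda).$$

The map $J$ takes differences of twins, and $\Pi$ averages twins. For an $m\times m$ matrix $R$, let

$$P^T=\frac{\mathbf 1\mathbf 1^T+\Pi}{X+1}+\epsilon\,J^T\operatorname{diag}(\nu)^{-1}(RJ+\mathbf 1e_X^T).\tag{3}$$

Choose $\epsilon>0$ so that the entries of the last term have absolute value at most $1/(6(X+1))$. Then $P$ is positive and row-stochastic. Since $J\mathbf 1=0$, $J\Pi=0$ and $JJ^T=2I$,

$$JM_y=2\epsilon\bar b_y\,\Lambda^{2\mathrm I\{y=Y\}}(RJ+\mathbf 1e_X^T),\qquad \Pi M_y=D_yP_0\Pi.\tag{4}$$

The map $J$ identifies $\ker\Pi$ with $\mathbb R^m$. By (4), $M_1$ acts on $\ker\Pi$ as a multiple of $R$, and it acts invertibly on the quotient. Hence $\operatorname{rank}P=X-m+\operatorname{rank}R$.

### B. A Quadratic Lower Bound

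**Theorem 2.** *Let $X\ge100$, $2\le Y\le X/2$, $0<\beta\le1/(2Y)$ and $N=\lfloor10^{-5}X^2/\beta\rfloor$. There is a model $(P,B)$ that satisfies Assumptions 1 and 2, has $\kappa(P)\le5$, and is reachable from every prior, such that for every prior*

$$\Pr[\tau_o>N]\ge7/8.$$

*Moreover, for every prior there is a second model $(\tilde P,B)$ with those three properties such that the following holds. Any estimator of the transition matrix from $B$, $\pi_0,\dots,\pi_N$ and $y_1,\dots,y_N$ errs by at least $1/20$ in maximum absolute row sum, with probability at least $7/16$, under one of the two models.*

Here $R$ reverses the order of the coordinates. The power of $\Lambda$ in (4) then performs an almost unbiased random walk that moves at rate about $\beta$. Identification requires this walk to travel a distance of order $X$.

*Remark 2.* By time $N$, every symbol has appeared $\Omega(X^2)$ times in expectation. The delay is therefore not caused by missing symbols. The model is deliberately nongeneric, so it does not conflict with the simulations in [1].

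### C. Dropping Invertibility

**Theorem 3.** *Let $X\ge100$, $2\le Y\le X/2$ and $0<\beta\le1/(12Y)$. There is a model satisfying Assumption 1, with $\operatorname{rank}B=Y$ and $\operatorname{rank}P=X-1$, that is reachable from every prior. From the uniform prior, for all $N\ge1$,*

$$\Pr[\tau_o\le N]\le3N(6\beta)^{\lfloor X/4\rfloor-2}.$$

A nilpotent $R$ pushes the walk back toward its starting point. Thus the loss of a single rank destroys the polynomial bound of Theorem 1.

## IV. Upper Bounds by Exploiting Invertibility

### A. Regular Priors

Let $\mathbb F$ be the countable field generated by the entries of $P$ and $B$. Let $I(\pi)$ be the set of homogeneous polynomials over $\mathbb F$ that vanish at $\pi$. We call $\pi$ *regular* if $I(M_y\pi)=I(\pi)$ for all $y$.

**Lemma 1.** *For every model satisfying Assumptions 1 and 2:*

1. *Lebesgue-almost every prior is regular.*
2. *In the stationary HMM, the steady-state posterior $\pi_0=\Pr[x_0=\cdot\mid y_0,y_{-1},\dots]$ is almost surely regular.*
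3. *If $\pi_0$ is regular, the field $\mathbb K$ generated by $\mathbb F$ and the entries of $\pi_0$ has automorphisms $\sigma_y$ that fix $\mathbb F$ and map $\pi_0$ entrywise to $T(\pi_0,y)$. The automorphism $\rho_k=\sigma_{y_1}\cdots\sigma_{y_k}$ maps $\pi_0$ to $\pi_k$.*

Part 2 describes a filter that has been running since the infinite past. Given those past observations, the process from time zero is an HMM with prior $\pi_0$.

### B. The Upper Bound

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $\pi_0$ be regular, and let the model be reachable from $\pi_0$.*

*(a) For $0<\eta<1$,*

$$\Pr\left[\tau>C\beta^{-1}X^2\log(X/\eta)\right]\le\eta.$$

*(b) For $N\ge1$,*

$$\Pr[\tau_o>N]\le\frac{18\,\kappa(P)^2X^2}{\beta N}.$$

Consider reachable models with regular priors, in the parameter range of Theorem 2. The worst-case median of $\tau$ is $X^2/\beta$ up to a factor $O(\log X)$. Among those with $\kappa(P)\le5$, the worst-case median of $\tau_o$ is $\Theta(X^2/\beta)$.

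### C. Evolving Subspaces

The main tool describes how quickly randomly transported linear constraints accumulate. An invertible semilinear map is an additive bijection with $\phi(cv)=\sigma(c)\phi(v)$ for some field automorphism $\sigma$. Such maps preserve sums, intersections and dimensions of subspaces.

**Lemma 2.** *Let $\phi_1,\dots,\phi_Y$ be invertible semilinear maps of a vector space $\mathcal E$ of dimension at most $d$. Let $H$ be a subspace, and let $H_0$ be the largest subspace of $H$ with $\phi_yH_0=H_0$ for all $y$.*

*Let $y_1,y_2,\dots$ be independent, with $\Pr[y_k=y]\ge\beta$ for all $k,y$. Independently mark each time with probability $p\ge\beta/d$. Starting from $K_0=\mathcal E$, put $K_k=(\phi_{y_k}K_{k-1})\cap H$ at marked times and $K_k=\phi_{y_k}K_{k-1}$ otherwise. Then*

$$\Pr[K_N\ne H_0]\le d\,2^{-\lfloor N/n_0\rfloor},\qquad n_0=\lceil8d^2/\beta\rceil.$$

The marks let us handle unknown observations. A false explanation can conceal some of its errors by changing symbols. We show that it can do so only $O(\beta^{-1}X\log(2Y))$ times per coordinate. Lemma 2 tolerates that many exceptions, because it needs only a sparse sample of the path.

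## V. Applications to Counter-Adversarial Autonomous Systems

In [1, Section IV], an adversary observes our state through a sensor $B^\star$ and runs (1) with estimates $\hat P,\hat B$. Suppose that its posteriors can be recovered exactly from its actions, as under the hypotheses of [1, Theorem 5].

**Corollary 1.** *(a) Let $\hat P,\hat B$ be positive and satisfy Assumption 2, and let $B^\star\ge\beta$. If our state sequence is chosen independently of the sensor noise, then Theorems 1 and 4(a) hold for recovering $\hat P,\hat B$ and the observations. Reachability and regularity now refer to $\hat P,\hat B$.*

*(b) If the filter and sensor are those of Theorem 2, then $\Pr[\tau_o>N]\ge7/8$ under every causal rule for choosing our states.*

For (a), those proofs use the law of the observations only through two facts: they are independent given the states, and each symbol has probability at least $\beta$. For (b), the proof uses only that the conditional probability of symbol $Y$ is within $\beta/X^2$ of $2\beta$. Active probing therefore cannot avoid the quadratic delay.

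## VI. Conclusions and Future Work

For positive, full-rank HMMs, reachability decides whether one posterior path identifies the filter. For regular priors and the parameter range of Theorem 2, the worst-case waiting time is $X^2/\beta$ up to a logarithm.

Three questions remain. We do not know whether the logarithm in Theorem 4(a) is needed. For nonregular priors, we only place the worst-case exponent of $X$ between 2 and 6. Finally, our lower bound does not cover $Y>X/2$.

## Appendix A: Proof of Theorem 2

**Reachability.** For any positive model with invertible $P$, the space $W=\operatorname{span}\mathcal O$ is invariant under $P^T=\sum_yM_y$. Hence $P^TW=W$, and so $D_yW\subseteq W$. The coordinate projection onto a class of states with equal sensor rows is a polynomial in the $D_y$, so it also preserves $W$. Since $W$ contains a positive vector, it contains $e_x$ whenever row $x$ of $B$ is unique. This proves Remark 1.

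In a positive model (3) with invertible $R$, it follows that $W$ contains $e_x$ for every single state. The restrictions of $P^Te_{X-1}$ and $P^Te_X$ to pair $i$ are

$$\frac{(1,1)}{X+1}\qquad\text{and}\qquad\frac{(1,1)}{X+1}+\frac{\epsilon}{\nu_i}(1,-1).$$

These are independent, so $W=\mathbb R^X$.

**Confinement.** Let $R$ reverse the coordinates, so that $R\Lambda=\Lambda^{-1}R$ and $R\mathbf 1=\mathbf 1$. Put

$$a_k=J\pi_k,\qquad\xi_k=\mathrm I\{y_k=Y\},\qquad S_k=\sum_{j=1}^k(-1)^j\xi_j.$$

By (4), $a_k$ is a linear combination of $\Lambda^{2\xi_k}Ra_{k-1}$ and $\Lambda^{2\xi_k}\mathbf 1$. By induction, it is a combination of

$$\Lambda^{2(-1)^kS_k}R^ka_0\qquad\text{and}\qquad\Lambda^{2(-1)^k(S_k-S_j)}\mathbf 1,\quad0\le j<k.$$

Let $\ell=\lfloor(m-4)/8\rfloor$, so that $\ell\ge X/64$. On the event $\mathcal G=\{\max_{k\le N}|S_k|\le\ell\}$, the vectors $a_0,\dots,a_N$ lie in

$$\mathcal V=\operatorname{span}\{\Lambda^{2j}a_0,\ \Lambda^{2j}Ra_0:|j|\le\ell\}+\operatorname{span}\{\Lambda^{2j}\mathbf 1:|j|\le2\ell\}.$$

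This deterministic space has dimension at most $8\ell+3<m$.

The conditional mean of $\xi_k$ is within $\beta/X^2$ of $2\beta$. Up to time $N$, therefore, $S_k$ differs from a martingale by at most $2\beta+N\beta/X^2<1$. The martingale increments have variance at most $3\beta$. The maximal inequality gives

$$\Pr[\mathcal G^c]\le3\beta N/\ell^2<1/8.$$

**The second model.** Choose $g\perp\mathcal V$ with $\max_i|g_i|=1$, and put

$$\tilde P^T=P^T+\theta J^T\mathbf 1g^TJ,\qquad\frac1{4(X+1)}<\theta<\frac1{3(X+1)}.$$

This is (3) with $R$ replaced by $R+(\theta/\epsilon)\nu g^T$. That matrix is singular for at most one $\theta$, which we avoid. The entries of both transition matrices lie between $1/(2(X+1))$ and $5/(2(X+1))$. Both models therefore have the three stated properties.

On $\mathcal G$, the two filters give the same posteriors up to time $N$, so $\tau_o>N$.

Finally, the probability of an observation sequence is $\mathbf 1^TM_{y_N}\cdots M_{y_1}\pi_0$. By (4) and $\mathbf 1^T\Pi=\mathbf 1^T$, it is the same in both models. The distance between $P$ and $\tilde P$ is $2m\theta>1/10$. On $\mathcal G$, an estimator receives identical data from the two models and errs by at least $1/20$ for one of them. Its two error probabilities thus sum to at least $7/8$. ∎

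## Appendix B: Proof of Theorem 3

Identify $\mathbb R^m$ with the polynomials of degree less than $m$, through their values at $\lambda_1,\dots,\lambda_m$. Let $R$ map $a(\lambda)$ to $(a(\lambda)-a(0))/\lambda$. It is nilpotent of rank $m-1$, so $\operatorname{rank}P=X-1$.

**Reachability.** Let $W=\operatorname{span}\mathcal O$. By (4), $\Pi W$ is invariant under every $D_yP_0$. The projection argument of Appendix A, with $P_0$ in place of $P^T$, gives $\Pi W=\operatorname{im}\Pi$. It remains to show that $\ker\Pi\subseteq W$.

By (4), $JM_1^Xv$ is a constant polynomial for every $v$. For $u=M_YM_1^X\pi_0$, it follows that $Ju$ is a positive multiple of $\lambda^2$. Write $u=u'+u''$ according to the decomposition

$$W=M_1^XW\oplus(W\cap\ker M_1^X).$$

Then $Ju''$ has degree two. Also $\Pi u''=0$, because $D_1P_0$ is invertible. On $\ker\Pi$, the map $M_1$ lowers a positive degree by one, and $M_Y$ raises any degree from $1$ to $m-2$ by one. Thus $W\cap\ker\Pi$ contains polynomials of every degree below $m$, as required.

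**Confinement.** For the uniform prior, $J\pi_0=0$. With $\xi_k=\mathrm I\{y_k=Y\}$, define $r_0=0$ and $r_k=\max(r_{k-1}-1,0)+2\xi_k$. By (4), $\deg J\pi_k\le r_k$ as long as $r_1,\dots,r_k\le m-2$. Unrolling the recursion gives

$$r_k=1+\max_{1\le l\le k}\sum_{j=k-l+1}^k(2\xi_j-1).$$

For $t=1/(6\beta)$, the conditional mean of $t^{2\xi_j-1}$ is at most $1/t+3\beta t\le3/4$. Markov's inequality gives

$$\Pr[r_k\ge m-1]\le\sum_{l\ge1}(3/4)^lt^{-(m-2)}=3(6\beta)^{m-2}.$$

If $r_k\le m-2$ for all $k\le N$, the posteriors lie in a hyperplane, and (2) gives $\tau_o>N$. A union bound completes the proof. ∎

## Appendix C: Proof of Lemma 1

**Part 1.** There are countably many nonzero homogeneous polynomials over $\mathbb F$, and each vanishes on a null subset of the simplex. Thus almost every $\pi$ has $I(\pi)=\{0\}$. Since $M_y$ is invertible over $\mathbb F$, also $I(M_y\pi)=\{0\}$.

**Part 2.** Positive matrices act as strict contractions in Hilbert's projective metric [16]. By [17], there is a unique nonempty compact set $\Gamma$ with $\Gamma=\bigcup_yT(\Gamma,y)$, and the fixed points of finite compositions of these maps are dense in it. These fixed points are the Perron vectors of products of the $M_y$. By contraction, the steady-state posterior lies in $\Gamma$.

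Define the invertible operation $\theta_yI=\{g:g\circ M_y\in I\}$, so that $I(M_y\pi)=\theta_yI(\pi)$. Let $I_\Gamma=\bigcap_{\pi\in\Gamma}I(\pi)$. Composition with $M_y$ maps each degree of $I_\Gamma$ injectively into itself, hence onto itself. So $\theta_yI_\Gamma=I_\Gamma$, and it suffices to prove that $I(\pi_0)=I_\Gamma$ almost surely.

By Hilbert's basis theorem, $I(\pi)$ takes countably many values. Put $q(x,I)=\Pr[I(\pi_0)=I\mid x_0=x]$. Stationarity gives

$$q(x,I)=\sum_{x',y}\Pr[x_{-1}=x',\,y_0=y\mid x_0=x]\;q(x',\theta_y^{-1}I),$$

and all the weights are positive.

Suppose that the supremum of $q(x,I)$ over $x$ and $I\ne I_\Gamma$ is positive. It is attained, by finitely many $I$, and the display shows that each $\theta_y$ permutes them. Take one of them, $I=I(\pi)$ with $\pi\in\Gamma$. For every product $M$ of the $M_y$, there is $r\ge1$ with $I(M^{rj}\pi)=I$ for all $j$. Letting $j\to\infty$, the polynomials in $I$ vanish at the Perron vector of $M$. They therefore vanish on $\Gamma$. This gives $I=I_\Gamma$, a contradiction.

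**Part 3.** Since $\mathbf 1^T\pi_0=1$, every element of $\mathbb K$ has the form $g(\pi_0)/h(\pi_0)$, with $g,h$ homogeneous over $\mathbb F$ of equal degree. Let $\sigma_y$ send it to $g(M_y\pi_0)/h(M_y\pi_0)$. Regularity makes this a well-defined field homomorphism. Replacing $g,h$ by $g\circ M_y^{-1},h\circ M_y^{-1}$ shows that it is onto.

Automorphisms that fix $\mathbb F$ commute with $T(\cdot,y)$. Hence $\rho_k\pi_0=T(\rho_{k-1}\pi_0,y_k)=\pi_k$ by induction. ∎

## Appendix D: Proof of Lemma 2

All subspaces below contain $H_0$, and we write $|U|=\dim U-\dim H_0$. A function $F$ is *supermodular* if

$$F(U+V)+F(U\cap V)\ge F(U)+F(V),$$

and *submodular* if $-F$ is supermodular. For each fixed $L$, the function $U\mapsto|U\cap L|$ is supermodular. Put

$$\Sigma U=\sum_y\phi_yU,\qquad\delta(U)=|\Sigma U|-|U|,\qquad h(U)=|U|-|U\cap H|.$$

**Step 1. A dominating process.** Let $\psi_1U=\Sigma U$, and let $\psi_yU=\phi_yU\cap\sum_{z<y}\phi_zU$ for $y\ge2$. Applying supermodularity $Y-1$ times gives

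$$\sum_yF(\phi_yU)\le\sum_yF(\psi_yU),\tag{5}$$

with equality when $F=|\cdot|$.

Define a process by $U_0=\mathcal E$ and the following two moves.

1. For each $y$, set $U'_k=\psi_yU_{k-1}$ with probability $\beta$, and $U'_k=\phi_yU_{k-1}$ with probability $\Pr[y_k=y]-\beta$.
2. Set $U_k=U'_k\cap H$ with probability $p$, and $U_k=U'_k$ otherwise.

Let $F_k(U)$ be the expectation of $|K_N|$ when the original recursion is started from $U$ at time $k$. Since the maps are invertible, $F_k$ is an average of functions $|U\cap L|$. So is $(1-p)F_k(U)+pF_k(U\cap H)$. Applying (5) to the latter gives $\mathbb EF_{k-1}(U_{k-1})\le\mathbb EF_k(U_k)$. Therefore

$$\Pr[K_N\ne H_0]\le\mathbb E|K_N|\le\mathbb E|U_N|.\tag{6}$$

**Step 2. A deterministic inequality.** For subspaces $V_1,\dots,V_n$, indexed cyclically, define

$$G=\sum_{k=1}^n\Big(d\,h(V_k)+d\big(|V_{k+1}+\Sigma V_k|-|V_k|\big)-|V_k|\Big).$$

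We claim that $G\ge0$.

The function $G$ is submodular under componentwise sums and intersections. For the middle term, this holds because $(V,V')\mapsto V'+\Sigma V$ preserves sums and inclusions. Since $G$ takes finitely many values, it has a minimizer. By submodularity, a sum of minimizers is a minimizer. Summing all cyclic shifts of one minimizer therefore gives a constant minimizer $(V,\dots,V)$.

If $V=H_0$, its value is zero. Otherwise, maximality of $H_0$ gives $V\not\subseteq H$ or $\Sigma V\not\subseteq V$. Each summand is then at least $d-|V|\ge0$. This proves the claim.

Our process satisfies $U_{k+1}\subseteq\Sigma U_k$, and $|U_1+\Sigma U_n|\le|U_1|+|\Sigma U_n|$. The claim yields

$$\sum_{k=1}^n|U_k|\le d\Big(|U_1|+\sum_{k=1}^nh(U_k)+\sum_{k=1}^n\delta(U_k)\Big).\tag{7}$$

**Step 3. Bounding the two sums.** By equality in (5), $|U'_k|$ has conditional mean $|U_{k-1}|$. The second move removes $p\,h(U'_k)$ dimensions on average, and $h(U_k)\le h(U'_k)$. Hence $\mathbb E|U_k|$ is nonincreasing, and

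$$\sum_{k\ge1}\mathbb Eh(U_k)\le|U_0|/p.$$

The conditional variance of $|U'_{k+1}|$ is at least $\beta\delta(U_k)^2\ge\beta\delta(U_k)$. The quadratic $\chi(t)=t(2d-t)$ is increasing on $[0,d]$, so

$$\mathbb E\chi(|U_{k+1}|)\le\mathbb E\chi(|U_k|)-\beta\,\mathbb E\delta(U_k).$$

It follows that $\sum_k\mathbb E\delta(U_k)\le2d|U_0|/\beta$.

Substituting in (7) gives

$$n\,\mathbb E|U_n|\le d\,(1+1/p+2d/\beta)\,|U_0|\le4d^2|U_0|/\beta.$$

The same argument applies from any starting time and subspace. Thus $\mathbb E|U_k|$ at least halves every $n_0$ steps, and (6) completes the proof. ∎

## Appendix E: Proofs of Theorems 1 and 4(a)

We use four auxiliary lemmas.

**Lemma 3.** *For nonzero $u_j,v_j\in\mathbb R^X$, the spaces*

$$\mathcal W_k=\{V\in\mathbb R^{X\times X}:Vu_j\in\operatorname{span}(v_j)\text{ for }1\le j\le k\}$$

*decrease strictly at most $2X$ times.*

*Proof.* Let $s_k=\dim\operatorname{span}(u_1,\dots,u_k)$ and $t_k=\dim\mathcal W_k-X(X-s_k)$. Then $t_0=0$. Also $t_k\ge0$, because $\mathcal W_k$ contains all matrices that annihilate this span.

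When $s_k>s_{k-1}$, the map $V\mapsto Vu_k$ takes $\mathcal W_{k-1}$ onto $\mathbb R^X$. The dimension then drops by $X-1$, and $t_k=t_{k-1}+1$. This happens at most $X$ times. Every other strict decrease lowers $t_k$. ∎

**Lemma 4.** *Under Assumptions 1 and 2 and reachability, a matrix $A$ having every point of $\mathcal O$ as an eigenvector is scalar.*

*Proof.* For $u\in\mathcal O$, the normalized vectors $M_1^ju$ converge to the Perron vector of $M_1$. The finitely many eigenspaces of $A$ are closed and meet only at zero. Hence, for all $j\ge j_0$, the vector $M_1^ju$ lies in the eigenspace $E_*$ that contains the Perron vector.

By invertibility, $M_1^{j_0}$ maps $\operatorname{span}\{M_1^ju:j\ge0\}$ onto itself, so $u\in E_*$. Thus $E_*\supseteq\operatorname{span}\mathcal O=\mathbb R^X$. ∎

For the next lemma, let $L_k(y,z)$ be subspaces of a vector space, indexed by symbols $y,z$ and determined by $y_1,\dots,y_{k-1}$. Fix a finite horizon. A vector $w$ is *consistent* if at each time $k$ it lies in $L_k(y_k,z)$ for some $z$. Time $k$ is *safe* for $w$ if, for every $y$, it lies in $L_k(y,z)$ for some $z$.

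**Lemma 5.** *Suppose that every running intersection $\bigcap_{j\le k}L_j(y_j,z_j)$ decreases strictly at most $s$ times. Except with probability at most $(2Y)^se^{-\beta n/2}$, every consistent vector has fewer than $n$ unsafe times.*

*Proof.* Keep a list of weighted subspaces, starting with the whole space at weight one. At time $k$, say that $y$ *cuts* $W$ if no $L_k(y,z)$ contains $W$. If some symbol cuts $W$, divide its weight by $1-\beta/2$. If the observed $y_k$ cuts it, also replace it by the $Y$ spaces $W\cap L_k(y_k,z)$, each with $1/(2Y)$ of its weight.

A possible cut occurs with conditional probability at least $\beta$, and it halves the weight. The total weight is therefore a supermartingale.

A consistent vector follows a line of descent in the list. That line is cut at most $s$ times, and a cut is possible at every unsafe time. So $n$ unsafe times force a total weight of at least $(2Y)^{-s}e^{\beta n/2}$. Markov's inequality finishes the proof. ∎

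**Lemma 6.** *Let Assumptions 1 and 2 hold. Let $f_1,\dots,f_{2X}$ be quadratic forms over $\mathbb F$, and put $f_w=\sum_iw_if_i$. Set $d=2X$ if $\pi_0$ is regular and $d=2X^3$ otherwise, and let $n_0=\lceil8d^2/\beta\rceil$. Except with probability at most*

$$d\,e^{\beta n/X}\,2^{-\lfloor N/n_0\rfloor},$$

*every real $f_w$ that vanishes at all but at most $n$ of $\pi_1,\dots,\pi_N$ vanishes on $\mathcal O$.*

*Proof.* Condition on the states, so that the observations are independent. Mark times with probability $p=\beta/(2X)$. We set up Lemma 2 so that $K_N=H_0$ implies:

$$\text{every }f_w\text{ that vanishes at the marked posteriors vanishes on }\mathcal O.\tag{8}$$

*Regular prior.* Take $\mathcal E=\mathbb K^{2X}$, let $\phi_y=\sigma_y^{-1}$ act entrywise, and put $H=\{w:f_w(\pi_0)=0\}$. By Lemma 1, $\rho_kH=\{w:f_w(\pi_k)=0\}$. Thus $\rho_NK_N$ is the solution space over $\mathbb K$ of the marked equations.

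If $K_N=H_0$, this space equals $H_0$. It then lies in $\sigma_{z_1}\cdots\sigma_{z_j}H$ for every word $z_1,\dots,z_j$, so its forms vanish on $\mathcal O$. The real solutions of a linear system over $\mathbb K$ are spanned by its solutions over $\mathbb K$. This gives (8).

*Arbitrary prior.* Take $\mathcal E=\mathbb R^{2X}\otimes\mathbb R^X\otimes\mathbb R^X$ and $\phi_y=I\otimes M_y\otimes M_y$. Let $H$ be the kernel of a linear functional that sends $w\otimes u\otimes u$ to $f_w(u)$.

If $f_w$ vanishes at the marked posteriors, then $w\otimes\pi_k\otimes\pi_k\in K_k$ for all $k\le N$. If also $K_N=H_0$, invariance under the $\phi_y$ and their inverses gives $w\otimes u\otimes u\in H_0$ for every $u\in\mathcal O$. This gives (8).

Now fix observations for which the conclusion of the lemma fails, and choose a witness $w$. With probability at least $(1-p)^n\ge e^{-\beta n/X}$, none of its exceptional times is marked. Then (8) fails, so $K_N\ne H_0$. Lemma 2 gives the bound. ∎

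We now prove the upper bounds. Consider any explanation of $\pi_0,\dots,\pi_{N+1}$, and write $\tilde M_z=\operatorname{diag}(\tilde b_z)\tilde P^T$. The exceptional events below do not depend on the explanation.

**Step 1. Align the sensors.** Apply Lemma 5 to tuples of matrices, with

$$L_k(y,z)=\{(V_1,\dots,V_Y):V_z\pi_{k-1}\in\operatorname{span}(M_y\pi_{k-1})\}.\tag{9}$$

Lemma 3 gives $s=2XY$, and the tuple $(\tilde M_z)$ is consistent. Except with probability $(2Y)^{2XY}e^{-\beta N/2}$, it has a safe time $k$.

Let $v$ be the entrywise quotient of $P^T\pi_{k-1}$ by $\tilde P^T\pi_{k-1}$. Safety means that each $D_yv$ is proportional to some $\tilde b_z$. No two columns of $B$ are proportional, so this matches the alphabets bijectively. After relabeling,

$$\tilde M_y=c_yD_yQ,\qquad c_y>0,\quad Q=\operatorname{diag}(v)\tilde P^T>0.\tag{10}$$

**Step 2. Limit the exceptions.** Fix $i\in\{2,\dots,X\}$, and put $r_y=[b_y]_i/[b_y]_1$. Let $L_k(y,z)$ now consist of the $w=(w',w'')\in\mathbb R^{2X}$ with

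$$r_z\,(w''^T\pi_{k-1})[P^T\pi_{k-1}]_1=r_y\,(w'^T\pi_{k-1})[P^T\pi_{k-1}]_i.$$

By (10), rows $1$ and $i$ of $Q$ form a consistent vector $w$. Apply Lemma 5 with $s=2X$ and

$$n=2\beta^{-1}\big(2X\log(2Y)+\log(3X/\eta)\big).$$

Except with total probability $\eta/3$ over all $i$, this vector has fewer than $n$ unsafe times.

At a safe time, multiplication by the positive number

$$\frac{(w'^T\pi_{k-1})[P^T\pi_{k-1}]_i}{(w''^T\pi_{k-1})[P^T\pi_{k-1}]_1}$$

maps the finite set $\{r_y\}$ into itself. Its largest and smallest elements show that this number is one. Hence

$$f_w(\pi)=(w''^T\pi)[P^T\pi]_1-(w'^T\pi)[P^T\pi]_i$$

vanishes at all but at most $n$ of $\pi_1,\dots,\pi_N$.

**Step 3. Extend to the orbit.** Apply Lemma 6 for each $i$. The total failure probability is at most

$$Xd\,(2Y)^4\,(3X/\eta)\,2^{-\lfloor N/n_0\rfloor}.$$

Since $Y\le X$, some $N=O(\beta^{-1}d^2\log(X/\eta))$ makes both this bound and that of Step 1 at most $\eta/3$. Outside the three exceptional events, $Q\pi$ is proportional to $P^T\pi$ for all $\pi\in\mathcal O$. By Lemma 4, $P^{-T}Q$ is scalar.

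**Step 4. Normalize.** We now have $\tilde M_y=c'_yM_y$ for some $c'\in\mathbb R^Y$, and we remove the scale factors as in [1]. Summing over $y$ gives $\tilde P^T=\operatorname{diag}(Bc')P^T$. Since $\tilde P$ is stochastic, $PBc'=\mathbf 1=PB\mathbf 1$, and Assumption 2 gives $c'=\mathbf 1$. Therefore $\tilde P=P$ and $\tilde B=B$. Distinct symbols give distinct updates, so the observations agree as well.

Thus $\Pr[\tau>N+1]\le\eta$. The two values of $d$ give Theorems 1 and 4(a). ∎

## Appendix F: Proof of Theorem 4(b)

For a set $S$ of nonzero vectors, let $\mathcal A(S)$ be the space of matrices having all of them as eigenvectors. Let $\operatorname{cl}S$ be the set of common eigenvectors of $\mathcal A(S)$. By Lemma 3, at most $2X$ terms of any sequence lie outside the closure of their predecessors. We call these terms *new*. Membership in a closure is a rank condition, so the automorphisms of Lemma 1 preserve it.

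Write $\kappa=\kappa(P)$. Changing the law of $x_k$ changes the probability of any event about later observations by a factor of at most $\kappa$. We first start the hidden chain in stationarity, while keeping the filter's prior $\pi_0$.

**Step 1. Two summable sequences.** Define

$$\alpha_j=\Pr[\pi_j\notin\operatorname{cl}\{\pi_0,\dots,\pi_{j-1}\}],\qquad\gamma_j=\Pr[\pi_0\notin\operatorname{cl}\{\pi_1,\dots,\pi_j\}].$$

The automorphism $\rho_k$ maps the path driven from $\pi_0$ by $y_{k+1},y_{k+2},\dots$ to $\pi_k,\pi_{k+1},\dots$. By stationarity, shifting all time indices therefore leaves these probabilities unchanged. In particular, both sequences are nonincreasing. Counting new terms forward and backward shows that each sums to at most $2X$.

Hence $\alpha_j,\gamma_j\le2X/(j+1)$. Splitting the following sum at its midpoint gives

$$\sum_{k=0}^N\alpha_k\gamma_{N-k+1}\le\frac{16X^2}{N+1}.\tag{11}$$

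**Step 2. Count boundary points.** For $k\le N$, call $(k,y)$ a *boundary pair* if $\pi_k$ is new and

$$M_y^{-1}\pi_k\notin\operatorname{cl}\{\pi_k,\dots,\pi_N\}.\tag{12}$$

Applying $\sigma_y\rho_k^{-1}$ shows that (12) holds exactly when the word $(y,y_{k+1},\dots,y_N)$ belongs to the event defining $\gamma_{N-k+1}$.

Given $y_1,\dots,y_k$, the probability of (12) is therefore at most $\kappa$ times the probability of that event given first symbol $y$. Each first symbol has probability at least $\beta$. Thus the conditional probabilities of (12), summed over $y$, total at most $\kappa\gamma_{N-k+1}/\beta$.

Whether $\pi_k$ is new depends only on $y_1,\dots,y_k$. By (11), the expected number of boundary pairs is at most $16\kappa X^2/(\beta(N+1))$. Under the original initial law, a boundary pair exists with probability at most $16\kappa^2X^2/(\beta(N+1))$.

Suppose that none exists. Let $S$ be the set of new posteriors, and put $\mathcal A=\mathcal A(S)=\mathcal A(\{\pi_0,\dots,\pi_N\})$. Then $M_y^{-1}S\subseteq\operatorname{cl}S$, so $\mathcal A\subseteq M_y^{-1}\mathcal AM_y$. Equality follows by dimension. The common eigenvectors of $\mathcal A$ are thus preserved by every $M_y$, and they include $\mathcal O$. By Lemma 4, $\mathcal A$ contains only scalar matrices.

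**Step 3. Identify the model.** With the spaces (9), call time $k$ *open* if some $L_k(y,y)$ does not contain $\bigcap_{j<k}L_j(y_j,y_j)$. At an open time, the intersection decreases with conditional probability at least $\beta$. It decreases at most $2XY$ times, so the expected number of open times is at most $2XY/\beta$.

Except with probability $2XY/(\beta(N+1))$, some time $k\le N+1$ is not open. Every explanation with the true symbols then satisfies $\tilde M_y\pi_{k-1}\propto M_y\pi_{k-1}$ for all $y$, which gives (10). Its filter equations now say that $P^{-T}Q\in\mathcal A$. This matrix is scalar, and Step 4 of Appendix E identifies the model.

Adding the two failure probabilities gives, for every $N\ge0$,

$$\Pr[\tau_o>N+1]\le\frac{18\kappa^2X^2}{\beta(N+1)}.\qquad∎$$
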